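# Identifiability and minimax rates under isotropic spatial confounding for wind-transported exposures

Claude

*Autonomous unpublished manuscript*

## Abstract

Unmeasured risk factors gather around the chimneys and roads that emit a pollutant, and they can vary on finer scales than the pollutant itself. We ask whether direction can then replace scale as a source of identification. In an additive Poisson point process model with observed case locations, the exposure is a constant-coefficient advection–diffusion plume averaged over finitely many nonzero winds. The background is a sum of isotropic footprints, each with its own unknown, signed and possibly discontinuous radial profile. For a bounded number of footprints with unknown centres in a bounded set, the exposure effect is estimable at the parametric rate from any region reaching the exterior of the emitting area. For a known compact set of centres containing the emitters, we give a necessary and sufficient condition for that rate. One straight road can meet it, whereas a curved road or two parallel roads make the minimax risk infinite. For $k$ randomly scattered sources with random emissions of bounded total, each carrying its own footprint, we determine the minimax error up to constants whenever it is small. Under a nonzero mean wind it is $k^{5/2}N^{-1/2}$ for a population of size $N$, so consistent estimation is possible exactly when $k=o(N^{1/5})$.

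## 1. Introduction

Additive risk models attribute disease cases partly to a measured exposure and partly to a latent background, often represented by isotropic kernels centred at a set of knots (Best et al., 2000). Housing quality and deprivation change with distance from an industrial site, sometimes abruptly, and in a different way at each site. The background is therefore tied to the sources of the exposure and need not be smooth. The exposure has one feature that such a background lacks, which is that wind carries it in particular directions.

Earlier work on identification falls into three groups. The first separates exposure from confounding by scale (Paciorek, 2010; Dupont et al., 2022; Guan et al., 2023). Datta & Stein (2026) allow a somewhat rougher Gaussian confounder, provided that its cross-covariance with the exposure is smoother than the exposure covariance. Huang (2026) obtains minimax rates when confounding decays with frequency. The second group restricts the joint covariance of exposure and confounder (Schnell & Papadogeorgou, 2020; Tang et al., 2026). The third uses wind, through parametric directional terms (Lawson, 1993), comparisons across a highway (Anderson, 2020), or daily changes in wind direction (Deryugina et al., 2019).

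Pan (2026) showed that the information lost to a kernel basis depends on its overlap with the exposure and not on its effective degrees of freedom. That paper turns to sensitivity bounds because jumps escape a moderate dictionary. It closes by suggesting that an advection–diffusion kernel could lower the overlap when exposure and background follow different directions. We place the transport in the exposure and let the isotropic dictionary contain every bandwidth and every profile. With one source it suffices to compare points at equal distance from it. With several sources this comparison fails, because moving around one source changes the distances to the others. We know of no result that says when a single map still determines the effect, or how precisely. We give three.

First, a bounded number of isotropic footprints cannot imitate a plume. The effect is estimable at the parametric rate with all profiles unknown, and with centres known only to lie in a bounded set.

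Second, for a known compact set of centres containing the emitters, we characterize exactly when this rate is attainable. The criterion involves the group generated by reflections in the straight roads.

Third, for $k$ randomly scattered sources with random emissions, we find the minimax error up to constants, allowing also a sufficiently smooth regional trend. The exponent is set by the first anisotropic moment of the wind distribution.

Several ideas come from approximation theory and tomography. The necessity part of the second result rests on the theorem of Agranovsky & Quinto (1996) on circular means. That finite superpositions are not dense goes back to Vitushkin & Henkin (1967), and differential annihilators of ridge functions appear in Diaconis & Shahshahani (1984). Logan (1975) showed that $k$ straight-line projections resolve frequencies up to order $k$. Maiorov (2003) found worst-case approximation rates for Sobolev classes by sums of radial functions. These results do not decide whether a given plume lies outside the span of footprints centred at its own sources, or how far outside.

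Section 2 states the model, Section 3 gives the results, and Section 4 applies them to common geometries. Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2. Problem Setup and Additive Risk Model with Transport

Let $D\subset\mathbb R^2$ be nonempty, bounded and open. The case locations $S_1,S_2,\dots$ form a Poisson process on $D$ with intensity $N\,o(s)\,m(s)$. Here $N\ge1$ measures population size, and the known offset $o$ is bounded above and away from zero. The risk is

$$m=\beta x+f+u,\qquad 0\le m\le 2(1+x),\tag{1}$$

where $\beta\in\mathbb R$ is the target, $x$ is the known exposure, $f$ is local background and $u$ is a regional trend. The upper bound fixes the units and allows risk to peak at a source.

We write $\langle g,h\rangle=\int gh$ and $\hat g(\xi)=\int e^{-i\xi\cdot s}g(s)\,ds$. Frequencies are written $\xi=\rho\theta$, with $\rho=|\xi|$ and $\theta=(\cos\vartheta,\sin\vartheta)$.

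In units where the diffusivity and removal rate equal one, a unit source in a wind $v$ produces the concentration $G_v$ solving $(-\Delta+v\cdot\nabla+1)G_v=\delta_0$. Thus

$$G_v(s)=\frac{e^{v\cdot s/2}}{2\pi}K_0(\kappa_v|s|),\qquad \hat G_v=\frac1{Q_v},\qquad Q_v(\xi)=\xi\cdot\xi+iv\cdot\xi+1,$$

where $\kappa_v=(1+|v|^2/4)^{1/2}$ and $K_0$ is a modified Bessel function.

**Assumption 1.** The exposure is $x=G*\mu$, where $\mu$ is a nonzero finite positive measure of compact support and $G=\sum_i\lambda_iG_{v_i}$. The finitely many winds $v_i$ are distinct and nonzero, and the weights $\lambda_i>0$ sum to one.

A *footprint centred at $t$* is a locally square-integrable function on $\mathbb R^2$ that depends only on $|s-t|$. For a compact set $\mathcal T$, let $\mathcal F(\mathcal T)$ be the space of superpositions

$$f=\int_{\mathcal T}g_t\,d\gamma(t).$$

Here $\gamma$ is a finite measure, and the $g_t$ are jointly measurable footprints centred at $t$ with $\int\|g_t\|_{L^2(D)}\,d\gamma(t)<\infty$. For finite $\mathcal T$, this space contains the intercept and every isotropic kernel dictionary with those knots. Footprints may jump and change sign, and only the total risk in (1) is bounded.

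The trend satisfies $\|u\|_\nu\le M$, where $\|u\|_\nu^2=(2\pi)^{-2}\int(1+\rho^2)^\nu|\hat u|^2$. Setting $M=0$ removes it. For a given class of backgrounds, the minimax error is

$$R_N=\inf_{\hat\beta}\ \sup_{\beta,f,u}\ \{E(\hat\beta-\beta)^2\}^{1/2},$$

with the supremum subject to (1).

## 3. Information and Identification from Direction

### 3.1. Effective Information under an Unrestricted Dictionary

For a linear space $\mathcal F\subset L^2(D)$ of backgrounds, define

$$\mathcal I=\inf_{f\in\mathcal F,\,u}\left\{N\int_D\frac{(x-f-u)^2\,o}{1+x}+\frac{\|u\|_\nu^2}{M^2}\right\},\tag{2}$$

with $u=0$ when $M=0$. This is the continuous-space analogue of the penalized information of Pan (2026), evaluated at the risk $1+x$. Its relation to $R_N$ is a standard one (Donoho, 1994).

**Proposition 1.** (a) If $\mathcal I>0$, an estimator that is linear in the point process attains $R_N\le(2/\mathcal I)^{1/2}$.

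(b) Let $M=0$, $\mathcal F=\mathcal F(\mathcal T)$ and $J=\mathcal I/N$. Then $\liminf_{N\to\infty}N^{1/2}R_N\ge cJ^{-1/2}$ for an absolute constant $c>0$. The limit is infinite when $J=0$.

The dictionary has infinite dimension. The difficulty is to decide whether (2) is positive, and to find its size.

### 3.2. Finitely Many Footprints with Unknown Centres

**Theorem 1.** Suppose that Assumption 1 holds, that $M=0$, and that $D$ meets the unbounded component of the complement of $\operatorname{supp}\mu$.

(a) If the background is only known to be a finite sum of footprints, then $\beta$ is identified.

(b) Fix $k$ and a compact set $K$. Let the background range over all sums of at most $k$ footprints with unknown centres in $K$. Then $R_N\le CN^{-1/2}$ for all $N\ge1$, where $C$ depends on $k,K,D,o$ and $x$.

The proof constructs a differential operator that removes all the footprints at once. Write $s^\perp=(-s_2,s_1)$, and let $L=s^\perp\cdot\nabla$ generate rotations about the origin. For centres $(0,0)$ and $(1,0)$ the operator is

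$$L^3-(\partial_2^2+3\partial_1-1)L.$$

In general it can be chosen with leading coefficient one in $L$. Such an operator cannot remove a plume, because $\hat x$ has poles at complex frequencies and each application of $L$ raises their order.

### 3.3. A Necessary and Sufficient Condition for General Source Sets

Along a road, every point may carry its own footprint. Let $\mathcal L$ be the set of lines that contain infinitely many points of $\mathcal T$. Let $W$ be the group generated by reflections in these lines, which is trivial if $\mathcal L$ is empty. When $W$ is finite, put

$$x_W=\sum_{\sigma\in W}\det(\sigma)\,x\circ\sigma .$$

**Theorem 2.** Suppose that Assumption 1 holds, that $M=0$, and that $\mathcal F=\mathcal F(\mathcal T)$ for a compact set $\mathcal T\supset\operatorname{supp}\mu$. Then $R_N=O(N^{-1/2})$ if and only if all of the following hold:

(i) $W$ is finite, and only finitely many points of $\mathcal T$ lie off the lines in $\mathcal L$;

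(ii) $x_W$ is not almost everywhere zero;

(iii) $D$ contains the whole $W$-orbit of some point.

If (i) or (ii) fails, then $R_N=\infty$ for every $N$.

Thus, apart from finitely many centres, the footprints must cancel by reflection across the roads, and no other mechanism can replace this. The obstruction comes from letting the profile change along the road. It disappears when sources fall into finitely many known classes, with a common profile in each class.

**Proposition 2.** Suppose that Assumption 1 holds and $M=0$. Let $\mu_1,\dots,\mu_r$ be known finite measures of compact support. Let $\mathcal F$ consist of the sums $\sum_jg_j*\mu_j$, where the $g_j$ are arbitrary footprints centred at the origin. There is a disc such that $R_N=O(N^{-1/2})$ whenever $D$ contains it.

### 3.4. Minimax Rates with Many Sources

For a finite set of sources, Theorem 2 gives positive information in every study region. We now determine how quickly that information decays as sources multiply.

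**Assumption 2.** The locations $t_1,\dots,t_k$ are independent with a common bounded density $p$, compactly supported in $D$. The emission rates $a_1,\dots,a_k$ are independent and identically distributed on $(0,1]$, have positive variance, and are independent of the locations. We set $\mu=k^{-1}\sum_la_l\delta_{t_l}$ and $\mathcal F=\mathcal F(\{t_1,\dots,t_k\})$.

The analyst knows the locations and rates, and $R_N$ is computed conditionally on them. Define the *anisotropy order* $q$ as the least $j\ge1$ for which

$$\tau_j(\theta)=\sum_i\lambda_i(v_i\cdot\theta)^j$$

is not constant on the unit circle. It is finite, since otherwise the wind distribution would be rotation invariant. Put

$$\varepsilon=\left(\frac kN\right)^{1/2}\left\{k+(M^2N)^{1/(2\nu)}\right\}^{q+1}.$$

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and $\nu>q+1$. For every $\alpha>0$ there are positive constants $c,C,k_0$, not depending on $k,N,M$, with the following property. If $k\ge k_0$ and $\log(1+M^2N)\le k^{1/2}$, then with probability at least $1-\alpha$ over the sources,

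$$c\min(1,\varepsilon)\le R_N\le C\varepsilon .$$

When $M=0$ the logarithmic restriction is void and $\varepsilon=k^{q+3/2}N^{-1/2}$. In that case, as $k\to\infty$, we have $R_N\to0$ in probability if and only if $k^{2q+3}/N\to0$.

The sources are about $k^{-1/2}$ apart, but their footprints absorb all frequencies up to order $k$. Above that frequency, a fixed fraction of the anisotropic part of a typical plume survives. This part has Fourier transform of order $\rho^{-q-2}$, which gives the exponent.

## 4. Source Geometries and Wind Regimes

Table 1 lists consequences of Theorem 2. For its second row, note that the mirror image of $x$ is the exposure produced by the same emissions under the reflected winds.

*Table 1. Estimability when each point of $\mathcal T$ has its own footprint and $M=0$*

| Set $\mathcal T$ | Conclusion |
|---|---|
| Finite set | Parametric rate in every study region |
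| One straight segment | Parametric rate exactly when the wind distribution is not symmetric about the segment's direction and $D$ contains a point with its mirror image |
| Two segments at an angle that is a rational multiple of $\pi$, not parallel | Decided by (ii) and (iii) |
| Two segments at an irrational multiple of $\pi$ | $R_N=\infty$ |
| Segments on two distinct parallel lines | $R_N=\infty$ |
| Any set containing a strictly convex arc | $R_N=\infty$ |

In Theorem 3 with $M=0$, a nonzero mean wind has $q=1$ and permits $k=o(N^{1/5})$ sources. Two opposite winds of equal speed and frequency, as in a valley, have $q=2$ and permit $k=o(N^{1/7})$. More generally, $j$ equally spaced winds of equal speed and frequency have $q=j$.

## 5. Discussion and Conclusion

Direction can identify an exposure effect when the background is discontinuous, attached to the emitters, and described by infinitely many parameters. No sensitivity multiplier is needed. The information is nevertheless limited. At fixed total emission it falls as the fifth power of the number of scattered sources under a prevailing wind, and it vanishes for a curved road with freely varying footprints.

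The results need exact case locations, a correctly known exposure, and winds that are constant in space. Theorems 1 and 2 exclude a separate regional trend. The lower bounds use signed footprints without individual size limits, as in an unpenalized dictionary, so sign or size constraints could give faster rates. The estimator in Theorem 1 involves a nonconvex search, and we report no numerical study. Spatially varying winds, and rates for a growing number of unknown centres, remain open.

## Supplementary Material

We call a compactly supported $w\in L^2$ a *contrast* for a set of centres if it is orthogonal to every footprint centred there. Two facts are used repeatedly. Convolution with a compactly supported smooth radial function preserves contrasts. A function that is odd across a line is a contrast for every point of that line.

### A.1. Proof of Proposition 1

(a) Give pairs $(g,u)$ the squared Hilbert norm $N\int_Dg^2o/(1+x)+M^{-2}\|u\|_\nu^2$, omitting the second component when $M=0$. Let $(e,u_*)$ be the component of $(x,0)$ orthogonal to all pairs $(f+u,-u)$. Its squared norm is $\mathcal I$. With $w=Neo/(1+x)$,

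$$\langle w,x\rangle=\mathcal I,\qquad\langle w,f\rangle=0,\qquad\langle w,u\rangle=M^{-2}\langle u_*,u\rangle_\nu .$$

The estimator $\hat\beta=\mathcal I^{-1}\sum_je(S_j)/\{1+x(S_j)\}$ has mean $\langle w,m\rangle/\mathcal I$. Its squared bias is at most $M^{-2}\|u_*\|_\nu^2/\mathcal I^2$. By (1), its variance is at most $2\mathcal I^{-2}N\int_De^2o/(1+x)$. The sum is at most $2/\mathcal I$.

(b) The Kullback–Leibler divergence of the process with risk $m_1$ from that with risk $m_0$ is at most

$$N\int_Do\,(m_1-m_0)^2/m_0.\tag{3}$$

If (3) is at most one, Le Cam's two-point bound shows that $R_N$ is at least an absolute constant times the difference of the two slopes.

Fix $J'>J$. Finite sums of bounded footprints are dense in $\mathcal F(\mathcal T)$, so one such sum $f$ has $\int_D(x-f)^2o/(1+x)\le J'$. Take $m_0=1+x$ and $m_1=m_0+(NJ')^{-1/2}(x-f)$. Both satisfy (1) for large $N$, and (3) is at most one. Let $J'\downarrow J$. ∎

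### A.2. Two Lemmas on Annihilating Operators

**Lemma 1.** For each $k$ there are an integer $n$ and real polynomials $c_j$ with the following property. For every $\mathbf t=(t_1,\dots,t_k)\in(\mathbb R^2)^k$, the operator

$$P_{\mathbf t}=L^n-\sum_{j<n}c_j(\mathbf t,\nabla)L^j\tag{4}$$

annihilates, in the sense of distributions, every footprint centred at any $t_l$.

*Proof.* A footprint $g$ centred at $t$ satisfies $Lg=t^\perp\cdot\nabla g$. Since $[L,\partial_1]=-\partial_2$ and $[L,\partial_2]=\partial_1$, the commutator of $L$ with a constant-coefficient operator has constant coefficients. Hence $L^jg=B_j(t,\nabla)g$ for the real polynomials defined by

$$B_0=1,\qquad B_{j+1}=[L,B_j]+B_j\,t^\perp\cdot\nabla .$$

Consider the vectors $b_j=\{B_j(t_l,\zeta)\}_{l\le k}$ over the polynomial ring $\mathbb R[\mathbf t,\zeta]$. By the Hilbert basis theorem, the increasing sequence of modules generated by $b_0,\dots,b_j$ stabilizes. Therefore $b_n=\sum_{j<n}c_jb_j$ for some $n$, which gives (4). ∎

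**Lemma 2.** Let $X=\sum_vG_v*\mu_v$, summed over finitely many distinct nonzero $v$, where the $\mu_v$ are finite signed measures on a compact set $K$. Let $U$ be the unbounded component of $\mathbb R^2\setminus K$, and let $P$ have the form (4) with $n\ge0$. If $PX$ vanishes on a nonempty open subset of $U$, then $X=0$ on $U$.

*Proof.* The function $X$ is real analytic on $U$, so $PX=0$ throughout $U$. Thus $PX$ has compact support and its Fourier transform is entire. Rotations commute with the Fourier transform, so

$$\widehat{PX}=\Big\{L^n-\sum_{j<n}c_j(\mathbf t,i\xi)L^j\Big\}\sum_v\frac{\hat\mu_v}{Q_v},\tag{5}$$

where $L$ now acts on $\xi$. This identity extends meromorphically to $\mathbb C^2$.

Fix $v$. The polynomial $Q_v$ vanishes on the circle of points $\xi=i(\kappa_v\theta-v/2)$, $\vartheta\in\mathbb R$. The functions $LQ_v=iv\cdot\xi^\perp$ and $Q_{v'}-Q_v=i(v'-v)\cdot\xi$, for $v'\ne v$, are nonzero linear forms. Each therefore vanishes at no more than two points of that circle. Multiply (5) by $Q_v^{n+1}$ and evaluate at any other point of the circle. Only the highest pole survives, giving

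$$(-1)^nn!\,(LQ_v)^n\hat\mu_v=0.$$

By continuity, $\int e^{\kappa_v\theta\cdot t}e^{-v\cdot t/2}\,d\mu_v(t)=0$ for all $\theta$. Taking Fourier coefficients in $\vartheta$ yields

$$\int I_j(\kappa_v|t|)\,e^{-ij\arg t}\,e^{-v\cdot t/2}\,d\mu_v(t)=0\qquad(j\in\mathbb Z).$$

Graf's addition formula (Watson, 1944, §11.3) states that, for $|s|>|t|$,

$$K_0(\kappa|s-t|)=\sum_jK_j(\kappa|s|)I_j(\kappa|t|)e^{ij(\arg s-\arg t)}.$$

Hence $G_v*\mu_v$ vanishes for large $|s|$, and so on all of $U$ by analyticity. Sum over $v$. ∎

### A.3. Proof of Theorem 1

Since $x>0$, Lemma 2 shows that $P_{\mathbf t}x$ does not vanish identically on $D$, whatever $\mathbf t$ is.

(a) Suppose that $\beta x+f=\beta'x+f'$ on $D$. Applying the operator for the combined centres of $f$ and $f'$ gives $\beta=\beta'$.

(b) Apply Lemma 1 with $2k$ centres. For $\phi\in C_c^\infty(D)$, the pairing $\langle P_{\mathbf t}x,\phi\rangle$ is a polynomial in $\mathbf t$. By compactness there are finitely many $\phi_j$ such that every $\mathbf t\in K^{2k}$ has $\langle P_{\mathbf t}x,\phi_j\rangle\ge1$ for some $j$. For that $j$ put

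$$w_{\mathbf t}=P_{\mathbf t}^{\mathsf T}\phi_j/\langle P_{\mathbf t}x,\phi_j\rangle,$$

where $P^{\mathsf T}$ denotes the formal adjoint. This is a contrast for $\mathbf t$, and $\langle w_{\mathbf t},x\rangle=1$. Because $P_{\mathbf t}$ is polynomial in $\mathbf t$, every $w_{\mathbf t}$ is a combination of fixed functions $w_1,\dots,w_r\in C_c^\infty(D)$, with uniformly bounded coefficients.

Write $z(\beta,f)=(\langle w_i,\beta x+f\rangle)_{i\le r}$. Any two members of the model involve at most $2k$ centres, so

$$|\beta-\beta'|\le C\,|z(\beta,f)-z(\beta',f')|.$$

The statistics $\hat z_i=N^{-1}\sum_jw_i(S_j)/o(S_j)$ satisfy $E|\hat z-z(\beta,f)|^2\le C/N$. Fix a countable subfamily of the model whose values of $z$ are dense in the range of $z$. Let $(\hat\beta,\hat f)$ be its first member that minimizes $|\hat z-z|$ to within $1/N$. Then $|\hat\beta-\beta|\le C\{2|\hat z-z(\beta,f)|+1/N\}$. ∎

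### A.4. Proof of Theorem 2

By Proposition 1 and its proof, $R_N=O(N^{-1/2})$ exactly when some contrast $w$ for $\mathcal T$ vanishes outside $D$ and has $\langle w,x\rangle\ne0$.

*Sufficiency.* A finite group of isometries has a fixed point, which lies on all its mirror lines. By (i), the compact set $K=\bigcup_{\sigma\in W}\sigma\mathcal T$ lies in the union of finitely many concurrent lines and a finite set. It therefore has measure zero and connected complement. The function $x_W$ has the form required in Lemma 2, with measures supported on $K$.

Let $P$ be the operator of Lemma 1 for the $W$-orbits of the points of $\mathcal T$ off the lines in $\mathcal L$. Take $P$ to be the identity if there are no such points. By (iii), the open set $D_0=\bigcap_\sigma\sigma D$ is nonempty. By (ii) and Lemma 2, some $\phi\in C_c^\infty(D_0)$ has $\langle Px_W,\phi\rangle\ne0$. Put

$$w=\sum_{\sigma\in W}\det(\sigma)\,(P^{\mathsf T}\phi)\circ\sigma .$$

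This function is supported in $D$ and is odd across each line in $\mathcal L$. It is a contrast for the remaining centres by the choice of $P$. Finally, $\langle w,x\rangle=\langle Px_W,\phi\rangle\ne0$.

*Necessity.* We use the following theorem of Agranovsky & Quinto (1996). Suppose that a nonzero compactly supported continuous function on $\mathbb R^2$ integrates to zero over every circle centred in $\mathcal T$. Then $\mathcal T$ lies in the union of a finite set and a system of finitely many lines through one point at equal angles.

Let $w$ be any contrast for $\mathcal T$ with $\langle w,x\rangle\ne0$. Apply that theorem to a radial mollification of $w$. Every line in $\mathcal L$ belongs to the resulting system, so $W$ is a subgroup of a finite dihedral group. The other lines of the system contain only finitely many points of $\mathcal T$. This proves (i).

Take a line in $\mathcal L$ as the first coordinate axis. Each polynomial $t\mapsto\int|s-t|^{2j}w(s)\,ds$ has infinitely many zeros on the line, so it vanishes on the whole line. Summing the exponential series gives $\int e^{-a|s|^2+bs_1}w(s)\,ds=0$ for all $a\ne0$ and all $b$, and hence for all $a,b$. Differentiation at the origin shows that $w$ is orthogonal to every polynomial even in $s_2$. Thus $w$ is odd across the line.

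It follows that $w\circ\sigma=\det(\sigma)w$ for all $\sigma\in W$. Hence $\langle w,x_W\rangle=|W|\langle w,x\rangle\ne0$, which proves (ii). If $w$ vanishes outside $D$, then almost every point where $w\ne0$ has its orbit in $D$, which proves (iii).

*Infinite risk.* Suppose that (i) or (ii) fails. The windless concentration $G_0*\mu$ belongs to $\mathcal F(\mathcal T)$. The difference $x'=x-G_0*\mu$ is continuous, because $\hat G-\hat G_0$ is integrable.

We claim that $x'$ is a uniform limit on $\bar D$ of finite sums of continuous footprints centred in $\mathcal T$. Otherwise the Hahn–Banach theorem gives a signed measure on $\bar D$ that annihilates those footprints but not $x'$. A narrow radial mollification of this measure is a contrast $w$ with $\langle w,x\rangle=\langle w,x'\rangle\ne0$. The necessity argument then gives (i) and (ii), a contradiction.

So for each $\eta>0$ some $f\in\mathcal F(\mathcal T)$ has $|x-f|\le\eta$ almost everywhere on $D$. Apply (3) to $m_0=1$ and $m_1=1+c\eta^{-1}N^{-1/2}(x-f)$, with $c$ small. This gives $R_N\ge c'\eta^{-1}N^{-1/2}$ for every $\eta$. ∎

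### A.5. Proof of Proposition 2

Choose a maximal subfamily of the $\hat\mu_j$ whose Wronskian with respect to $L$ is not identically zero. Define $PX$ by letting $\widehat{PX}$ be the Wronskian of that subfamily together with $\hat X$. Expanding the determinant gives $PX=\sum_jT_j*L^jX$, where the $T_j$ are compactly supported real distributions. Radial multipliers commute with $L$, so maximality gives $P(g*\mu_j)=0$ for all $j$ and all compactly supported radial $g$. Since $P$ has finite range, the same holds for every footprint $g$ centred at the origin.

Suppose that $Px=0$. Analytic functions with vanishing Wronskian are linearly dependent. Hence, for all $\rho$ in some interval, $\vartheta\mapsto\hat x(\rho\theta)$ is a combination of the functions $\hat\mu_j(\rho\theta)$, and so extends to an entire function.

The complex conic $Q_{v_1}=0$ is parametrized by $i(\kappa_{v_1}\theta-v_1/2)$, $\vartheta\in\mathbb C$. On it, $\hat\mu$ is positive for real $\vartheta$ and so has only countably many zeros. The other $Q_{v_i}$ also have only countably many zeros there. Every complex circle $\xi\cdot\xi=\rho^2>0$ meets the conic. Therefore $\vartheta\mapsto\hat x(\rho\theta)$ has a pole for all but countably many $\rho$, a contradiction.

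Choose $\phi\in C_c^\infty(\mathbb R^2)$ with $\langle Px,\phi\rangle\ne0$. If $D$ contains the support of $P^{\mathsf T}\phi$, then $\mathcal I/N$ is a positive constant and Proposition 1(a) applies. ∎

### A.6. Two Lemmas on Resolution

From here on, $k$ is large, $G_l=G(\cdot-t_l)$, and $c,C$ may change from line to line. The unit circle carries its uniform probability measure. Let $V_\rho$ be the complex span of the functions $\theta\mapsto e^{-i\rho\theta\cdot t_l}$, $l\le k$.

**Lemma 3.** Under Assumptions 1 and 2 there are $c_1,c>0$ such that, for each fixed $0<\rho\le c_1k$, the following holds with probability at least $1-e^{-ck}$. Every function $\theta\mapsto\hat G_l(\rho\theta)$ lies within $L^2$ distance $e^{-ck}$ of $V_\rho$.

*Proof.* Let $B_0$ be a disc about the origin containing the support of $p$, and put $n=\lfloor c_0k\rfloor$. For $\phi$ of unit norm orthogonal to $V_\rho$, the function $U(s)=\int\phi(\theta)e^{i\rho\theta\cdot s}\,d\theta$ vanishes at every $t_l$. Its Taylor polynomial $U_n$ of degree $n$ satisfies

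$$\sup_{B_0}|U-U_n|\le(C\rho)^{n+1}/(n+1)!.$$

Moreover, $U_n$ depends only on the Fourier coefficients $\phi_j$ with $|j|\le n$. Its real and imaginary parts therefore lie in a fixed real space $E$ of dimension at most $4n+2$.

The Remez inequality of Brudnyi & Ganzburg (1973) states that a real polynomial $\Pi$ of degree at most $n$ satisfies

$$\sup_{B_0}|\Pi|\le(8|B_0|/|B'|)^n\sup_{B'}|\Pi|$$

for measurable $B'\subset B_0$. Since $p$ is bounded, it follows that, for a large constant $C$, one of the two sets $\{\pm\Pi\ge C^{-n}\sup_{B_0}|\Pi|\}$ has probability greater than $1/4$.

For $\Pi\in E$, these sets lie in a class of Vapnik–Chervonenkis dimension at most $d=4n+3$. The probability that $k$ independent points miss some member of probability greater than $1/4$ is at most $2(2ek/d)^d2^{-k/8}$ (Blumer et al., 1989). This is at most $e^{-ck}$ when $c_0$ is small. Outside that event, simultaneously for all $\phi$,

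$$\sup_{B_0}|U_n|\le C^n\rho^{n+1}/(n+1)!.$$

The coefficients of a polynomial of degree $n$ are at most $C^n$ times its supremum on $B_0$. Also $(\partial_1\mp i\partial_2)^jU(0)=(i\rho)^j\phi_{\pm j}$. So for $0\le j\le n/2$ and small $c_1$,

$$|\phi_{\pm j}|\le C^n\rho^{n+1-j}\frac{j!}{(n+1)!}\le C^n\left(\frac{2e\rho}{n}\right)^{n/2}\le e^{-n}.$$

Choose $b>0$ with $|v_i|\sinh b\le1$ for all $i$. On the strip $|\operatorname{Im}\vartheta|\le b$ we have $\operatorname{Re}Q_{v_i}(\rho\theta)\ge(1+\rho^2)/2$, and hence $|\hat G_l(\rho\theta)|\le2e^{C\rho}$. The Fourier coefficients of this function of order above $n/2$ therefore have total norm at most $Ce^{C\rho-bn/2}$. On the real circle the function is bounded by one. Its inner product with $\phi$ is thus at most $(n+1)e^{-n}+Ce^{C\rho-bn/2}$ in modulus, which is at most $e^{-ck}$ after decreasing $c_1$. ∎

**Lemma 4.** Let $B$ be a disc and $n\ge2$. Let $E_n$ consist of the polynomials of degree at most $n$, multiplied by $1_B$. For any $t\in\mathbb R^2$, the contrasts for $t$ have codimension at most $3n+2$ in $E_n$.

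*Proof.* Let $B$ have centre $s_0$ and radius $b$. For $\Pi$ of degree at most $n-2$, apply $(s-t)^\perp\cdot\nabla$ to the Lipschitz function $(b^2-|s-s_0|^2)_+\Pi(s)$. The result lies in $E_n$ and integrates to zero over every circle centred at $t$. The kernel of this map has dimension at most $n/2+1$, the bound for polynomials of degree at most $n$ that are radial about $t$. Finally, $\dim E_n-\dim E_{n-2}=2n+1$. ∎

### A.7. Proof of Theorem 3

Put $\omega_0=k+(M^2N)^{1/(2\nu)}$ and $A=N\omega_0^{-2q-2}$, so that $\varepsilon^{-2}=A/k$. By assumption $\log\omega_0\le Ck^{1/2}$. Hence $e^{-ck}$ is smaller than any fixed negative power of $\omega_0$.

Expanding $1/Q_v$ in powers of $v\cdot\xi$ gives

$$\hat G=\hat G_*+\sum_i\lambda_i\frac{(-iv_i\cdot\xi)^q}{(1+\rho^2)^qQ_{v_i}(\xi)},\qquad\hat G_*=\sum_{j<q}\frac{(-i\rho)^j\tau_j}{(1+\rho^2)^{j+1}},\tag{6}$$

with $\tau_0=1$. By the definition of $q$, the function $G_*$ is radial, and it is real and square integrable. The remainder in (6) and its derivative in $\vartheta$ are $O\{(1+\rho)^{-q-2}\}$.

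**Step 1. Approximation of the plumes.** Let $h$ have Fourier transform $(\hat G-\hat G_*)1\{\rho>c_1k\}$. We claim that, with probability tending to one, for every $l$,

$$G_l=f_l+h(\cdot-t_l)+e_l,\qquad f_l\in\mathcal F,\qquad\|e_l\|_2+\|e_l\|_\infty\le e^{-ck}.\tag{7}$$

The part of $G_l-h(\cdot-t_l)$ with frequencies above $c_1k$ is a footprint centred at $t_l$. For $\rho\le c_1k$, project $\hat G_l(\rho\,\cdot)$ onto $V_\rho$, choosing the coefficients measurably in $\rho$. The residual on each circle has norm at most one. By Lemma 3, Fubini's theorem and Markov's inequality, its $L^1$ and $L^2$ norms over the frequency disc are exponentially small, for all $l$, with probability tending to one.

Replace the coefficients by zero at those $\rho$ where one of them exceeds a large threshold. The affected set of $\rho$ has arbitrarily small measure. The resulting terms $b_j(\rho)e^{-i\xi\cdot t_j}$ are transforms of bounded radial functions centred at $t_j$. Fourier inversion and passage to real parts prove (7).

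Split $h=h_1+h_2$, where $h_1$ contains the frequencies $\rho\le(M^2N)^{1/(2\nu)}$. Terms involving $h_1$ are omitted when $M=0$. For $z\in\mathbb R^k$, define

$$\mathcal Q(z)=M^{-2}\Big\|\sum_lz_lh_1(\cdot-t_l)\Big\|_\nu^2+N\Big\|\sum_lz_lh_2(\cdot-t_l)\Big\|_2^2=\sum_{l,j}z_lz_j\Psi(t_l-t_j).$$

The kernel $\Psi$ satisfies

$$0\le\hat\Psi\le CN\rho^{-2q-4}\min\{1,(\rho/\omega_0)^{2\nu}\}\,1\{\rho>c_1k\}.$$

Since $\nu>q+1$, we have $\int\hat\Psi\le CA$ and $\sup\hat\Psi\le CA/k^2$. As $p$ is bounded, Plancherel's identity gives

$$\Psi(0)\le CA,\qquad0\le E\Psi(t_1-t_2)\le CA/k^2,\qquad E\Psi(t_1-t_2)^2\le CA^2/k^2.$$

Bounding the operator norm by the Frobenius norm, we obtain

$$E\mathcal Q(a/k)\le CA/k,\qquad E\sup_{|z|=1}\mathcal Q(z)\le CAk^{1/2},\tag{8}$$

where $a=(a_1,\dots,a_k)$.

**Step 2. The lower bound.** We have $\|h_2\|_\infty\le Ck^{-q}$. By (7), (8) and Markov's inequality, with probability at least $1-\alpha/2$ we can write

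$$x=f+u+e,\qquad f\in\mathcal F,\qquad\|e\|_\infty\le1,\qquad N\|e\|_2^2+M^{-2}\|u\|_\nu^2\le C\varepsilon^{-2}.$$

Let $b=c\min(1,\varepsilon)$ with $c$ small. The risks $m_0=1$ and $m_1=1+be=bx+(1-bf)-bu$ both belong to the model, and (3) is at most one. Their slopes differ by $b$, which proves the lower bound.

**Step 3. A contrast for a typical source.** We remove a source's own footprints by reflection, and those of the other sources by a dimension count.

Since $\tau_q$ is not constant, it is not invariant under every reflection. Choose axes so that it is not invariant under $\sigma(s_1,s_2)=(s_1,-s_2)$, and put $G^-=(G-G\circ\sigma)/2$. By (6),

$$|\hat G^-|\le C|\theta_2|\rho^{-q-2},\qquad\hat G^-=\tfrac12(-i)^q\{\tau_q(\theta)-\tau_q(\sigma\theta)\}\rho^{-q-2}+O(\rho^{-q-3}).\tag{9}$$

Fix $\delta>0$ such that the $10\delta$-neighbourhood of the support of $p$ lies in $D$. Fix a nonzero real radial $\phi\in C_c^\infty$ whose transform vanishes at zero to order at least $\max(q+2,\nu)$. Let $\omega=\Lambda\omega_0$, where $\Lambda\ge1$ will be chosen later. The constants in this step do not depend on $\Lambda$.

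For $0\le r\le\delta$, let $\mathcal K_r$ be the Fourier multiplier $\cos(r\rho)\hat\phi(\xi/\omega)$. Its kernel is smooth and radial. By finite speed of propagation for the wave equation, the kernel is supported in the disc of radius $2\delta$.

Fix $l$, the other centres, and the second coordinate $y'$ of $t_l$. Cover the possible values of the first coordinate $y$ by a bounded number of intervals of length $\delta$. For one such interval $I$, let $B$ be the disc of radius $5\delta$ about the midpoint of $I\times\{y'\}$. Define

$$\psi_{y,r}=\mathcal K_rG^-\{\cdot-(y,y')\}.$$

We need three estimates.

First, the average of $\cos^2(r\rho)$ over $r\in[0,\delta]$ is at least $1/4$ for large $\rho$. So (9) gives

$$\delta^{-1}\int_0^\delta\|\psi_{y,r}\|_2^2\,dr\ge c_2\omega^{-2q-2},\qquad\|\psi_{y,r}\|_2+\|\nabla\psi_{y,r}\|_2\le C\omega^{-q}.\tag{10}$$

Second, for $y\in I$, the values of $\psi_{y,r}$ outside $B$ are unchanged if $G^-$ is smoothly cut off within distance $\delta$ of its singularity. The cut-off function is a Schwartz function, so $\|\psi_{y,r}\|_{L^2(B^c)}\le C\omega^{-q-2}$. On $B$, Jackson's inequality and (10) give a polynomial approximation of degree $n$ with $L^2$ error at most $C\omega^{-q}/n$. Taking $n=\lceil C_2\omega\rceil$ with $C_2$ large, we obtain

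$$\operatorname{dist}(\psi_{y,r},E_n)^2\le c_2\omega^{-2q-2}/4.\tag{11}$$

Third, let $g\in L^2$ and write $\langle\psi_{y,r},g\rangle$ as a Fourier integral. On each half-plane $\pm\xi_2>0$, change variables to $(\xi_1,\rho)$, so that $d\xi=|\theta_2|^{-1}d\xi_1\,d\rho$. This is the usual substitution for waves recorded on a line. Plancherel's identity in $(y,r)$ and (9) give

$$\iint\langle\psi_{y,r},g\rangle^2\,dy\,dr\le C\int\frac{|\hat\phi(\xi/\omega)\,\hat G^-\,\hat g|^2}{|\theta_2|}\,d\xi\le C\omega^{-2q-4}\|g\|_2^2.\tag{12}$$

Let $\mathcal C\subset E_n$ consist of the contrasts for the other $k-1$ centres and their mirror images in the line $s_2=y'$. By Lemma 4, its orthogonal complement $\mathcal C'$ in $E_n$ has dimension at most $2k(3n+2)$. Summing (12) over an orthonormal basis of $\mathcal C'$ gives

$$\int_I\int_0^\delta\|\operatorname{proj}_{\mathcal C'}\psi_{y,r}\|_2^2\,dr\,dy\le Ckn\,\omega^{-2q-4}\le C\Lambda^{-1}\omega^{-2q-2}.$$

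Combine this with (10), (11) and Markov's inequality. For all $y\in I$ outside a set of length $C/\Lambda$, there is an $r$ such that $w=\operatorname{proj}_{\mathcal C}\psi_{y,r}$ satisfies

$$\|w\|_2^2\ge c_2\omega^{-2q-2}/2.$$

Because $p$ is bounded, $t_l$ is exceptional with probability at most $C/\Lambda$.

The space $\mathcal C$ is invariant under reflection in the line $s_2=y'$, and $\psi_{y,r}$ is odd across that line. Hence $w$ is odd, and so it is also a contrast for $t_l$. Therefore $w_l=\mathcal K_rw$ is a contrast for all $k$ centres and is supported in $D$. It satisfies

$$\langle w_l,G_l\rangle=\langle w,\psi_{y,r}\rangle=\|w\|_2^2,\qquad\|w_l\|_{-\nu}\le C\omega^{-\nu}\|w\|_2.\tag{13}$$

**Step 4. The upper bound.** Let $\bar x=k^{-1}\sum_lG_l$, so that $x\le\bar x$. Define the Hilbert seminorm

$$\|g\|_*^2=\inf_{f\in\mathcal F,\,u}\left\{N\int_D\frac{(g-f-u)^2}{1+\bar x}+\frac{\|u\|_\nu^2}{M^2}\right\}.$$

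It does not depend on the emission rates, and $\mathcal I\ge c\|x\|_*^2$.

Put $\phi_\omega=\omega^2\phi(\omega\,\cdot)$ and $Z=1+\sup(|\phi_\omega|*\bar x)$. The mean of $|\phi_\omega|*\bar x$ is at most $\|\phi\|_{L^1}\|p\|_\infty$. By Fourier inversion, the expected supremum of its deviation from the mean is at most

$$Ck^{-1/2}\int\big|\widehat{|\phi|}(\xi/\omega)\big|(1+\rho^2)^{-1}\,d\xi\le Ck^{-1/2}\log\omega,$$

where the Cauchy–Schwarz inequality handles $\rho>\omega$. Thus $EZ\le C$ for large $k$.

We can write $w_l=\phi_\omega*\tilde w$ with $\|\tilde w\|_2\le\|w\|_2$. Then $w_l^2\le C|\phi_\omega|*\tilde w^2$, so $\int w_l^2(1+\bar x)\le CZ\|w\|_2^2$. Since $M^2\omega^{-2\nu}\le1/N$, the Cauchy–Schwarz inequality and (13) give, for every nonexceptional source,

$$\|G_l\|_*^2\ge\frac{\langle w_l,G_l\rangle^2}{N^{-1}\int w_l^2(1+\bar x)+M^2\|w_l\|_{-\nu}^2}\ge\frac{cN\omega^{-2q-2}}{Z}.$$

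At least half the sources are nonexceptional with probability at least $1-2C/\Lambda$. Fix $\Lambda$ large in terms of $\alpha$. Using also (7) and (8), with probability at least $1-\alpha/4$ the locations satisfy

$$\sum_l\|G_l\|_*^2\ge cAk,\qquad\sup_{|z|=1}\Big\|\sum_lz_lG_l\Big\|_*^2\le CAk^{1/2}.\tag{14}$$

Condition on such locations and let $F(a)=\|\sum_la_lG_l\|_*$. Independence of the emission rates gives

$$EF^2\ge\operatorname{var}(a_1)\sum_l\|G_l\|_*^2\ge cAk.$$

A convex Lipschitz function of independent $[0,1]$-valued variables has variance at most its squared Lipschitz constant (Boucheron et al., 2013, Theorem 3.17). So (14) gives $\operatorname{var}F\le CAk^{1/2}$. By Chebyshev's inequality, $F^2\ge c'Ak$ with probability $1-O(k^{-1/2})$.

On that event, $\mathcal I\ge cF^2/k^2\ge c''A/k=c''\varepsilon^{-2}$. Proposition 1(a) gives $R_N\le C\varepsilon$, and together with Step 2 this proves the theorem. ∎
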